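# Global Convergence and Bayes Consistency of Stochastic Gradient Descent in Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for non-convex stochastic gradient descent (SGD) control the generalization gap, but they do not say whether training finds a good classifier. Mean-field theory addresses that question, usually by injecting noise or by assuming that training converges. We prove that multi-pass SGD reaches the Bayes error in a class of normalized homogeneous networks of any depth, without either device. All layers are trained, the stepsize may be of order $1/\sqrt T$ for $T$ iterations, and polynomial width in $T$ suffices. The neurons may start from any bounded, compactly supported density. We assume noisy labels, smooth class densities and an analytic activation, and we cool the logistic loss toward its homogeneous limit. The mechanism is that homogeneity prevents feature collapse: the entropy of the neurons stays bounded while the total training time diverges. Without cooling, the mean-field flow can collapse to a single neuron and miss the Bayes error.

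## 1 Introduction

A complete account of multi-pass SGD has two parts. The test loss must stay close to the training loss, and training must reach a good predictor. The first part favors short runs and the second favors long ones. For non-convex losses, algorithmic stability handles the first part when the total time $\sum_t\eta_t$ is logarithmic (Hardt et al., 2016), and its exponential dependence on this time is unavoidable in general (Zhang et al., 2022).

Ma et al. (2026) use homogeneity to allow larger stepsizes. They observe that, under label noise, the loss $\max\{0,-y\hat y\}$ drives down the norm of a homogeneous network. For three-homogeneous networks, a stepsize of order $1/\sqrt t$ then acts on the unit sphere as one of order $1/t$. Their Corollary 2 concludes that the test loss becomes optimal, *provided* the training loss reaches the optimal level in time. That proviso is the hard part, and the effective training time is still logarithmic. Their analysis also needs the minimum loss on the sphere to be positive, which fails whenever the zero function lies on the sphere.

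General guarantees of optimality for wide networks have mostly taken one of three routes: (a) keep the weights near initialization (Ji et al., 2021); (b) inject noise into the updates (Mei et al., 2018); or (c) assume that the infinite-width flow converges (Chizat and Bach, 2018). The common obstacle is *feature collapse*. Over a long run, the neurons may merge into a few clusters, after which the wide network behaves like a narrow one and can get stuck.

This paper shows that the norm identity used by Ma et al. also controls feature collapse. This gives a fourth route. To our knowledge, it yields the first proof of Bayes consistency over a nonparametric class for unregularized multi-pass SGD in mean-field scaling, with all layers trained, at polynomial width and with no assumption on the trajectory.

### 1.1 The Results in More Detail

We study binary classification on a sphere. The network consists of normalized residual layers, one wide normalized layer and a linear output layer. It is one-homogeneous in its weights. The loss is the logistic loss at temperature $\tau$, which tends to the loss of Ma et al. as $\tau\to0$. There are three assumptions.

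- **Noisy Labels** (Assumption 1). Both class densities are positive and $C^2$.
- **Activation and Initialization** (Assumption 2). The activation is analytic and non-degenerate, and the initial neurons have a density.
- **Cooling** (Assumption 3). The sum of stepsize times temperature is bounded by an arbitrary constant, and the final temperature is of order $1/(\eta T)$.

For example, take $\eta=\tau=T^{-1/2}$ and width at least $T^4$. Theorem 1 shows that the averaged prediction $\bar\mu$ satisfies

$$
\mathbb E\,\mathrm{err}(\bar\mu)\longrightarrow \mathrm{err}^*
\qquad\text{whenever}\qquad n\le T\le\exp\big(o(n^{1/(3d+5)})\big),
$$

where $n$ is the sample size, $d$ is the input dimension and $\mathrm{err}^*$ is the Bayes error. For $\eta=o(T^{-1/2})$, a single randomly chosen iterate suffices.

**Further Results.** *First*, Theorem 2 bounds the entropy lost by the neurons during the whole run, uniformly in $n$, $T$ and the width. *Second*, Theorem 3 proves global convergence, in a time average, of the mean-field gradient flow under a cooling schedule that needs no horizon. *Third*, the same theorem shows that at every fixed temperature the flow can get stuck.

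**Key Ideas of the Proof.** One SGD step applies the same map to every neuron. Its logarithmic Jacobian is, to first order, the residual times the Laplacian of the neuron in its weights. On the sphere, this equals the Laplacian in the input. After averaging over neurons and data, the entropy therefore changes at the rate at which heat smoothing of the network output $F$ would lower the loss. By convexity of the loss, that rate is at least $-C\|F\|_1$. Homogeneity and label noise make $\|F\|_1$ summable over the run. Hence the total entropy loss is bounded, and analytic features of bounded entropy correlate with every nonzero residual.

To pass to finite width, we use the fact that the neurons interact only through $O(T)$ real numbers. A union bound over these numbers replaces the usual Gronwall estimate.

### 1.2 Related Works

| | Weights may move far | Injected noise | Hypothesis on the trajectory | Conclusion |
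|---|---|---|---|---|
| Hardt et al. (2016) | Yes | No | None | Gap |
| Ma et al. (2026) | Yes | No | On the training loss | Gap; conditional optimality |
| Ji et al. (2021) | No | No | None | Bayes error |
| Mei et al. (2018) | Yes | Yes | None | Regularized optimum |
| Chizat and Bach (2018) | Yes | No | Convergence | Global optimum |
| This paper | Yes | No | None | Gap and Bayes error |

*Table 1: General guarantees for non-convex training. The models and data assumptions differ between rows.*

**Mean-Field Training.** Petit et al. (2026) extend the approach of Chizat and Bach to further activations. Chizat (2022b) and Tsipory et al. (2026) analyze noisy dynamics. Noiseless global guarantees are known when directions move much more slowly than masses (Chizat, 2022a), and for fitting finitely many linearly independent inputs (Chen et al., 2022). Javanmard et al. (2020) use displacement convexity to treat concave targets and narrow bumps. Standard finite-width approximations lose a factor exponential in time, which Glasgow et al. (2025) avoid under conditions on the limiting flow. We never compare SGD with a fixed limiting flow.

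**Homogeneity and Borrowed Tools.** Wang and Ma (2022) use homogeneity to bound norms along training. Our entropy calculation is an instance of flow interchange (Matthes et al., 2009), combined with the inequality of Kato (1972). Duvenaud et al. (2016) track the entropy of SGD through Jacobians. Averaging predictions along a run appears in Freund and Schapire (1999). Gelfand et al. (2010) and Babichev and Bach (2018) study its moment-matching property, and Lemma 5 adapts that idea to our moving features.

## 2 Homogeneity

**Distributions and Datasets.** Let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$, with $d\ge1$. Integrals and norms on $\mathbb S$ use the uniform probability measure, and $\nabla,\Delta$ denote the spherical gradient and Laplacian. The pair $(X,Y)\in\mathbb S\times\{\pm1\}$ has law $P$ with density $p_y(x)$. Put

$$
p=p_++p_-,\qquad \mu(x)=\mathbb E[Y\mid X=x],\qquad \mathrm{err}(f)=P(\operatorname{sign}f(X)\ne Y).
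$$

The Bayes error is $\mathrm{err}^*=\mathrm{err}(\mu)$. The empirical law of $n$ independent examples is $P_n$.

**Network.** Write $\mathrm{nm}(z)=z/\|z\|$, with the Frobenius norm for matrices. Fix any depth $D\ge0$. The network is $\Phi=F\circ u$, with trunk $u$ and head $F$ given by

$$
u=\mathcal N_{W_D}\circ\cdots\circ\mathcal N_{W_1},\qquad
\mathcal N_W(v)=\mathrm{nm}\big(v+\tfrac12W\tanh v\big),\qquad
F(v)=\frac1m\sum_{j=1}^m a_j\,\sigma(\theta_j\cdot v).
$$

Here $\|W_l\|=\|\theta_j\|=1$ and $a_j\in\mathbb R$. Thus normalized layers are followed by one unnormalized layer, as in Proposition 1 of Ma et al. with $H=1$. The case $D=0$ is a two-layer network. We abbreviate $\sigma_v(\theta)=\sigma(\theta\cdot v)$ and $(\sigma*r)(\theta)=\int\sigma(\theta\cdot v)r(v)\,dv$.

**Loss Function.** At temperature $\tau>0$ the loss is $\ell_\tau(y\Phi(x))$, where

$$
\ell_\tau(z)=\tau\log(1+e^{-z/\tau}).
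$$

It is 1-Lipschitz and lies within $\tau\log2$ of $\max\{0,-z\}$. Its population and empirical means are $\mathcal L_\tau$ and $\hat{\mathcal L}_\tau$. The ordinary cross-entropy of the logits $\Phi/\tau$ is $\mathcal L_\tau/\tau$.

**Algorithm.** Let $\psi(z)=\tanh(z/2)$. At iteration $t$, with temperature $\tau_t$, the network estimates $\mu$ by

$$
\hat\mu_t=q_t\circ u_t,\qquad q_t=\psi(F_t/\tau_t).
$$

SGD draws $(x_t,y_t)\sim P_n$ with replacement, sets $v_t=u_t(x_t)$ and $e_t=\frac12(y_t-q_t(v_t))$, and simultaneously updates

$$
\begin{aligned}
a_j&\leftarrow a_j+\eta e_t\,\sigma_{v_t}(\theta_j),\\
\theta_j&\leftarrow \mathrm{nm}\big(\theta_j+\eta e_t\,a_j\nabla\sigma_{v_t}(\theta_j)\big),\\
W_l&\leftarrow \mathrm{nm}\big(W_l+\eta e_t\,\nabla_{W_l}\Phi_t(x_t)\big).
\end{aligned}\tag{1}
$$

This is spherical SGD on $\ell_{\tau_t}$ with the usual mean-field scaling of the wide layer. Since the weights are renormalized after each step, there is no hidden decay of the effective stepsize.

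The following is the version of the norm identity of Ma et al. that we need.

**Lemma 1.** *Let $A_t=\frac1m\sum_ja_{j,t}^2$. Then*

$$
A_{t+1}\le A_t+2\eta e_t\Phi_t(x_t)+\eta^2\sup_{[-1,1]}\sigma^2,
\qquad
e_t\Phi_t(x_t)\le\tau_t-\max\{0,-y_t\Phi_t(x_t)\}.
$$

*Proof.* Squaring and averaging the first line of (1) gives the first claim. With $z=y_t\Phi_t(x_t)/\tau_t$, the second reads $z/(1+e^z)\le1-\max\{0,-z\}$, which holds for all real $z$. ∎

## 3 Consistency Under Homogeneity

Section 3.1 lists the assumptions, Section 3.2 states the main theorem, and Section 3.3 states the entropy bound behind it. The proofs are in Appendix A.

### 3.1 Assumptions

We let $n\to\infty$. The quantities $T,\eta,\tau_t,m$ may depend on $n$, and everything else is fixed.

**Assumption 1 (Noisy Labels).** *The densities $p_+$ and $p_-$ are strictly positive and $C^2$.*

Positivity says that both labels can occur at every input. No teacher network or margin is assumed.

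**Assumption 2 (Activation and Initialization).** *The function $\sigma$ is real-analytic near $[-1,1]$, and $r\mapsto\sigma*r$ is injective on $L^2(\mathbb S)$. The initial pairs $(a_j,\theta_j)$ are i.i.d., independent of the data, with a bounded and compactly supported density $\rho_0$ on $\mathbb R\times\mathbb S$. The initial trunk is arbitrary.*

The density $\rho_0$ need not be symmetric, and its directions need not cover the sphere.

The activation $\sigma(z)=\varphi(z+b)$ qualifies when $\varphi$ is sigmoid, tanh, softplus, GELU or SiLU, for all but countably many $b$. Indeed, by the Funk–Hecke and Rodrigues formulas, its eigenvalue on harmonics of degree $k$ is a positive multiple of

$$
\int_{-1}^1\varphi^{(k)}(z+b)(1-z^2)^{k+d/2-1}\,dz .
$$

This is analytic in $b$. For $k\le1$ it is positive for large $b$. For $k\ge2$ it is the convolution of a nonzero integrable function with a nonzero compactly supported one, so it is not identically zero.

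**Assumption 3 (Cooling).** *The number $T\ge n$ is even and $(\log T)^{3d+5}=o(n)$. For $t\ge T/2$ the temperature equals $\tau$, where $\tau\to0$. For a fixed but arbitrary $\Lambda\ge1$,*

$$
\eta/\Lambda\le\tau_t\le1,\qquad \eta\sum_{t<T}\tau_t\le\Lambda,\qquad \eta\tau T\ge1/\Lambda .
$$

Examples are $\eta\asymp T^{-\alpha}$ and $\tau_t\asymp T^{\alpha-1}$, for any $\alpha\in[1/2,1)$. In each example one may instead use temperature 1 during the first $s_0/\eta$ steps, for any fixed $s_0$. The run then begins with an arbitrarily long period of ordinary mean-field training.

### 3.2 Generalization and Bayes Consistency

**Theorem 1 (Consistency Under Homogeneity).** *Let Assumptions 1–3 hold, and let $\mathsf t$ be uniform on $\{T/2,\dots,T-1\}$, independently of training.*

1. *For every width and all large $n$, the cross-entropy gap satisfies*
$$
\mathbb E\,\frac{|\mathcal L_\tau(\Phi_{\mathsf t})-\hat{\mathcal L}_\tau(\Phi_{\mathsf t})|}{\tau}\le C\sqrt{\frac{(\log T)^{3d+5}}{n}} .
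$$

2. *If $m\ge T^4$, the averaged prediction $\bar\mu=\frac2T\sum_{t=T/2}^{T-1}\hat\mu_t$ satisfies*
$$
\mathbb E\|\bar\mu-\mu\|_2\to0,\qquad \mathbb E\,\mathrm{err}(\bar\mu)\to\mathrm{err}^*.
$$

3. *If $m\ge T^4$ and $\eta=o(T^{-1/2})$, then also*
$$
\mathbb E\|\hat\mu_{\mathsf t}-\mu\|_2\to0,\qquad \mathbb E\,\mathrm{err}(\Phi_{\mathsf t})\to\mathrm{err}^*.
$$

*The constant $C$ depends only on $d,D,P,\sigma,\rho_0,\Lambda$.*

**Remark: Large Stepsizes.** Part 2 allows $\eta=c/\sqrt T$ for any $c>0$, so the total time is $c\sqrt T$. The ratio $\eta/\tau$ may also be any constant. The steps may therefore be too large for the expected training loss to decrease at each iteration.

**Comparison with Lazy Training.** A small temperature is a large output scale, which leads to lazy training when the initial output is zero and the run is short (Chizat et al., 2019). Neither condition is assumed here. In fact, (10) below gives $\mathbb E\|F_{\mathsf t}\|_1=O(\tau)$. Any order-one output present before cooling must therefore be removed by an order-one displacement of the neurons. The last stage may resemble a kernel method when $\eta\ll\tau$, but its kernel is produced by training. The difficulty is to prove that this kernel has not degenerated.

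### 3.3 Feature Diversity Under Homogeneity

Let $k_t(v,v')=\frac1m\sum_j\sigma_v(\theta_{j,t})\sigma_{v'}(\theta_{j,t})$ be the learned feature kernel. For a probability density $\bar\rho$ on $\mathbb S$, write $\mathrm{KL}(\bar\rho)=\int\bar\rho\log\bar\rho$.

**Theorem 2 (No Feature Collapse).** *Let Assumptions 1–3 hold, let $m\ge T^4$, and let $n$ be large. There are random probability densities $\bar\rho_t$ on $\mathbb S$ such that, for every $t\le T$,*

$$
\mathbb E\sup_{v,v'}\Big|k_t(v,v')-\int\sigma_v\sigma_{v'}\,d\bar\rho_t\Big|\le\frac CT, \tag{2}
$$

$$
\mathbb E\,\mathrm{KL}(\bar\rho_t)+\sum_{s<t}\eta\tau_s\,\mathbb E\|\nabla q_s\|_2^2\le C. \tag{3}
$$

The first term of (3) keeps the neurons spread out. The second keeps the predicted probabilities from oscillating, although the loss contains no smoothness penalty. Together they give a lower bound on the gradient, through the next lemma.

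**Lemma 2.** *For all $M,\varepsilon>0$ there is a constant $C_{M,\varepsilon}$ with the following property. If $\|r\|_{H^1}\le M$ and $\|r\|_2\ge\varepsilon$, then every probability density $\bar\rho$ satisfies*

$$
\int(\sigma*r)^2\,d\bar\rho\ \ge\ \exp\big(-C_{M,\varepsilon}(1+\mathrm{KL}(\bar\rho))\big).
$$

When $r$ is the residual, the left side is the squared gradient of the output layer. The lemma thus plays the role of a Polyak–Łojasiewicz condition, and Theorem 2 verifies its hypotheses.

## 4 Global Convergence Beyond a Fixed Horizon

The mechanism is also visible in the population gradient flow at infinite width. Take $D=0$. The neurons start with law $\rho_0$ and follow

$$
\dot a=G_s(\theta),\qquad \dot\theta=a\nabla G_s(\theta),\qquad
G_s=\sigma*r_s,\qquad r_s=\tfrac12p\,\big(\mu-\psi(F_s/\tau(s))\big), \tag{4}
$$

where $F_s(v)=\int a\sigma_v(\theta)\,d\rho_s$. This is a locally Lipschitz differential equation for the particle map. It has a global solution because $|\dot a|$ is bounded. Define the excess cross-entropy by

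$$
\mathrm{Exc}(s)=\mathcal L_1(F_s/\tau(s))-\inf_f\mathcal L_1(f),
$$

where the infimum is over all measurable functions.

**Theorem 3 (Separation Between Cooled and Fixed Temperatures).** *Let $\sigma$ satisfy Assumption 2.*

1. *Let $\tau(s)\in(0,1]$ be nonincreasing and $C^1$, with $s\tau(s)\to0$ and $\int_0^\infty\tau=\infty$. For all $P,\rho_0$ satisfying Assumptions 1–2,*
$$
\frac{\int_0^s\tau(s')\,\mathrm{Exc}(s')\,ds'}{\int_0^s\tau(s')\,ds'}\longrightarrow0\qquad(s\to\infty).
$$

2. *For all such $P,\rho_0$, the flows at constant temperature satisfy $\lim_{\tau\to0}\lim_{s\to\infty}\mathrm{Exc}(s)=0$.*

3. *There is a $P$ satisfying Assumption 1 such that, for each constant $\tau\in(0,1]$, some $\rho_0$ satisfying Assumption 2 leads to collapse. All directions converge to one point, and $\lim_{s\to\infty}\mathrm{err}(F_s)>\mathrm{err}^*$.*

One schedule for part 1 is $\tau(s)=1/((s+2)\log(s+2))$. It works for every admissible distribution and initialization, including those in part 3.

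## 5 Conclusion

Homogeneity and label noise bound the total loss accumulated during training. We have shown that this quantity also bounds the entropy lost by the features. That is enough for multi-pass SGD to reach the Bayes error at stepsize $1/\sqrt T$.

The result has limits. It does not cover ReLU activations or temperature exactly zero. Its constants depend on the input dimension, and the consistency statements come without a rate. In particular, we do not prove a sample-complexity advantage over kernel methods.

## References

- D. Babichev and F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. *UAI*, 2018.
- A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 1999.
- Z. Chen, E. Vanden-Eijnden and J. Bruna. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.
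- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 2022a.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022b.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- D. Duvenaud, D. Maclaurin and R. Adams. Early stopping as nonparametric variational inference. *AISTATS*, 2016.
- Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
- A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the perceptron cycling theorem. *NeurIPS*, 2010.
- M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv preprint, 2025.
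- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- A. Javanmard, M. Mondelli and A. Montanari. Analysis of a two-layer neural network via displacement convexity. *Ann. Statist.*, 2020.
- Z. Ji, J. Li and M. Telgarsky. Early-stopped neural networks are consistent. *NeurIPS*, 2021.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- W. Ma, Y. Sui, J. Teng, B. Wang, J. Xu and J. Yang. Generalization bounds of stochastic gradient descent in homogeneous neural networks. arXiv:2602.22936, 2026.
- D. Matthes, R. McCann and G. Savaré. A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE*, 2009.
- S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
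- M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
- M. Wang and C. Ma. Generalization error bounds for deep neural networks trained by SGD. arXiv:2206.03299, 2022.
- Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: tightness analysis and improved bounds. *UAI*, 2022.

# Appendix

## A Theoretical Results

Section A.1 fixes notation. Section A.2 derives Theorem 1 from Theorem 2 and Lemma 2, which are proved in Sections A.3 and A.4. Section A.5 proves Theorem 3.

### A.1 Notations

Positive constants $c,C$ depend only on $d,D,P,\sigma,\rho_0,\Lambda$, and $n$ is taken large. We write $\mathbb E_t$ for expectation over the example drawn at step $t$, given the past. Assumption 3 implies

$$
\eta^2T\le C,\qquad \eta T\asymp1/\tau\to\infty,\qquad \tau_t\ge\eta/\Lambda\ge1/(\Lambda T). \tag{5}
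$$

By Lemma 1 and (1), every trajectory satisfies

$$
A_t\le C,\qquad |a_{j,t}|\le C\eta T\le C/\eta. \tag{6}
$$

Fix $C_0\ge1$ with $\sqrt{A_t}\le C_0$, and let $\mathcal B$ be the set of heads, of any width, with $\frac1m\sum_j|a_j|\le C_0$. It contains every $F_t$ and every $\sigma_\theta$, and it is bounded in $C^2$. Consequently one step moves the trunk weights $W=(W_1,\dots,W_D)$ by at most $C\eta$.

**The Trunk Is a Diffeomorphism.** Let $g(v)=v+\frac12W_l\tanh v$, and let $\xi\perp v$ be a unit vector. Then $\|g(v)-v\|\le\frac12$ and $\|g'(v)\xi-\xi\|\le\frac12$. So $g(v)$ and $g'(v)\xi$ lie within $30^\circ$ of two orthogonal directions and are not parallel. Thus $\mathcal N_{W_l}$ is a local diffeomorphism. It is homotopic to the identity, so it has degree one and is a diffeomorphism.

Let $p_y^u$ be the density of $(u(X),Y)$, and put $p^u=p_+^u+p_-^u$. The trunk weights range over a compact manifold, so $p_y^u\ge c$ and $\|p_y^u\|_{C^2}\le C$ for every trunk.

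**Residuals.** For a trunk $u$, a head $F$ and a temperature $\tau'$, put

$$
q=\psi(F/\tau'),\qquad r=\tfrac12(p_+^u-p_-^u-p^uq).
$$

Then $P\big[\tfrac12(Y-q(u(X)))\,g(u(X))\big]=\int rg$ for every bounded $g$. Also $|r|\le C$ and $\|r\|_{H^1}\le C(1+\|\nabla q\|_2)$. We write $r_t$ for the residual at step $t$.

Let $U_Wr=J_u\cdot(r\circ u)$, where $J_u$ is the Jacobian determinant of the trunk with weights $W$. Then

$$
U_{W(t)}r_t=\tfrac12p(\mu-\hat\mu_t),\qquad
\|U_Wr\|_2\le C\|r\|_2,\qquad
\|U_Wr-U_{W'}r\|_2\le C\|W-W'\|\,\|r\|_{H^1}. \tag{7}
$$

The first two statements are changes of variables. The third follows by differentiating along a geodesic from $W$ to $W'$.

### A.2 Proof of Theorem 1

We first compare sample and population averages, which gives part 1. We then show that the residual becomes orthogonal to the current features, and conclude with Theorem 2 and Lemma 2.

#### A.2.1 Generalization Gap

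**Lemma 3 (Sample and Population).** *Let $\delta_n=C\sqrt{(\log T)^{3d+5}/n}$. With probability at least $1-T^{-2}$ over the sample, the following holds for all trunks $u$, all $\tau'\ge1/(\Lambda T)$, all $F,F'\in\mathcal B$ and both $g\in\{F',\Delta F'\}$:*

$$
\Big|P_n\big[\tfrac12(Y-q(u(X)))\,g(u(X))\big]-\int rg\Big|\le\delta_n\|F'\|_1+CT^{-2}.
$$

*Proof.* By analyticity, some polynomial of degree $N\asymp\log T$ is within $T^{-4}$ of $\sigma$ in $C^2[-1,1]$. Each member of $\mathcal B$ is therefore within $CT^{-4}$ in $C^2$ of the space $\Pi_N$ of spherical polynomials of degree at most $N$. Replacing $F,F'$ by such approximants changes both sides by at most $CT^{-2}$.

The space $\Pi_N$ has dimension $O(N^d)$ and is invariant under $\Delta$. The addition theorem for spherical harmonics gives

$$
\|f\|_\infty+\|\Delta f\|_\infty\le CN^{d+2}\|f\|_1\qquad(f\in\Pi_N).
$$

It thus suffices to bound $P_n-P$ on the functions $(y-\psi(f_1(u(x))))f_2(u(x))$, where $f_1,f_2\in\Pi_N$, $\|f_1\|_\infty\le T^2$ and $\|f_2\|_\infty\le1$. This class is bounded by 2 and has $O(N^d)$ parameters, including the trunk. Their ranges and Lipschitz constants are polynomial in $T$, so the class has a uniform $1/T$-net of log-cardinality $O(N^{d+1})$. Hoeffding's inequality bounds the deviation by $C\sqrt{N^{d+1}/n}$ with the stated probability. Multiplying by $CN^{d+2}$ gives $\delta_n$. ∎

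From now on we condition on such a sample. Every random quantity estimated in Theorem 1 and in (3) is at most $CT$, and the one in (2) is bounded. The exceptional samples therefore contribute only $O(1/T)$.

**Lemma 4 (Scaling and Smoothing).** *For every trunk, every $C^2$ head $F$ and every $\tau'>0$,*

$$
\int rF\le\tau'-c\|F\|_1, \tag{8}
$$

$$
\int r\,\Delta F\ge c\tau'\|\nabla q\|_2^2-C\|F\|_1. \tag{9}
$$

*Proof.* Integrate the second inequality of Lemma 1 against $P$ and use $p_\pm^u\ge c$. This gives (8).

For (9), let $\Gamma(z)=\int_0^z\psi$, so that $0\le\Gamma(z)\le|z|$. The chain rule gives

$$
\Delta\big[\tau'\Gamma(F/\tau')\big]=q\,\Delta F+\psi'(F/\tau')\|\nabla F\|^2/\tau'.
$$

Integrating by parts, we obtain

$$
2\int r\,\Delta F=\int F\,\Delta(p_+^u-p_-^u)-\int\tau'\Gamma(F/\tau')\,\Delta p^u+\frac1{\tau'}\int p^u\,\psi'(F/\tau')\|\nabla F\|^2 .
$$

The first two terms are at least $-C\|F\|_1$. Since $\psi'\ge(\psi')^2$, the last is at least $c\tau'\|\nabla q\|_2^2$. ∎

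Because $\delta_n\to0$, Lemmas 1 and 3 and (8) give $\mathbb E_tA_{t+1}\le A_t+C\eta\tau_t-c\eta\|F_t\|_1$. Summing and using $A_T\ge0$ yields

$$
\eta\sum_{t<T}\mathbb E\|F_t\|_1\le C,\qquad\text{hence}\qquad \mathbb E\|F_{\mathsf t}\|_1\le C\tau. \tag{10}
$$

Now write

$$
\ell_\tau(y\Phi)=\tau\log2-\int_0^1\tfrac12\big(y-\psi(\lambda\Phi/\tau)\big)\Phi\,d\lambda .
$$

Lemma 3, applied to the pair $(\lambda F_t,F_t)$, gives $|\mathcal L_\tau(\Phi_t)-\hat{\mathcal L}_\tau(\Phi_t)|\le\delta_n\|F_t\|_1+CT^{-2}$. Together with (5) and (10), this proves part 1.

#### A.2.2 Stationarity

Put $\bar r_{t,K}=\frac1K\sum_{s=t}^{t+K-1}r_s$.

**Lemma 5.** *There are integers $K=K_n\ge1$ with $\eta K\to0$ such that, for $t$ uniform on $\{T/2,\dots,T-K\}$,*

$$
\mathbb E\,\frac1m\sum_j(\sigma*\bar r_{t,K})(\theta_{j,t})^2\to0 .
$$

*If $\eta=o(T^{-1/2})$, one may take $K=1$. The convergence is uniform over the samples of Lemma 3.*

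*Proof.* For a given $t$, put $\alpha_j=1+|a_{j,t}|$, and let

$$
g_j(v)=\big(\sigma_v(\theta_{j,t}),\ a_{j,t}\nabla\sigma_v(\theta_{j,t})\big)
$$

be the gradient of neuron $j$. Let $h=\eta K\le1$, and for $t\le s\le t+K$ put $Z_{j,s}=\eta\sum_{i=t}^{s-1}e_ig_j(v_i)$.

During this window, $a_j$ moves by $O(h)$ and $\theta_j$ by $O(h\alpha_j)$. For tangent $\xi$ we have $\|\mathrm{nm}(\theta+\xi)-\theta-\xi\|\le\|\xi\|^2$. So the displacements of $a_j$ and $\theta_j$ differ from the two components of $Z_{j,s}$ by $O(h^2\alpha_j)$ and $O(h^2\alpha_j^2)$. Taylor's formula gives, uniformly in $v$,

$$
a_{j,s}\sigma_v(\theta_{j,s})-a_{j,t}\sigma_v(\theta_{j,t})=\langle g_j(v),Z_{j,s}\rangle+O(h^2\alpha_j^3). \tag{11}
$$

*Small steps.* Suppose $\eta=o(T^{-1/2})$, which by (5) means $\eta/\tau\to0$. Take $K=1$. By (5) and (6), $\frac1m\sum_j\alpha_j^3\le C/\tau$. One step changes $F$ by $O(\eta)$ in $C^1$ and the trunk weights by $O(\eta)$. By (11), it therefore changes $\Phi$ by its first-order term, which is $O(\eta)$, plus $O(\eta^2/\tau)$.

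The loss is 1-Lipschitz and $1/(4\tau)$-smooth. Keeping only the output layer in the squared gradient, we get

$$
\mathbb E_t\hat{\mathcal L}_\tau(\Phi_{t+1})\le\hat{\mathcal L}_\tau(\Phi_t)-\frac\eta m\sum_j\big(\mathbb E_t[e_t\sigma_{v_t}(\theta_{j,t})]\big)^2+\frac{C\eta^2}\tau .
$$

By Lemma 3, the inner expectation is $(\sigma*r_t)(\theta_{j,t})+O(\delta_n)$. Since $0\le\hat{\mathcal L}_\tau\le C$, summation bounds the required average by

$$
C\big(1/(\eta T)+\eta/\tau+\delta_n^2\big)\to0.
$$

*General steps.* Let $\mathcal J=\{j:h\alpha_j\le1\}$. We use (11) on $\mathcal J$, and bound the change of every other neuron's output by $C\alpha_j$. This gives

$$
F_s(v)-F_t(v)=\frac1m\sum_{j\in\mathcal J}\langle g_j(v),Z_{j,s}\rangle+O\big(hR_t(h)\big),
$$

where

$$
R_t(h)=\frac1m\sum_j\alpha_j^2\min\Big\{h\alpha_j,\frac1{h\alpha_j}\Big\}.
$$

Expanding the squares one step at a time, we obtain

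$$
\frac1m\sum_{j\in\mathcal J}\|Z_{j,t+K}\|^2\le\sum_{s=t}^{t+K-1}\Big[2\eta e_s\big(F_s(v_s)-F_t(v_s)\big)+C\eta hR_t(h)+C\eta^2\Big].
$$

Here $e_sF_s(v_s)\le\tau$ by Lemma 1, and $|\mathbb E_s[e_sF_t(v_s)]|\le C\|F_t\|_1+CT^{-2}$ by Lemma 3. So the expectation of the right side is at most

$$
Ch\big(\tau+\mathbb E\|F_t\|_1\big)+Ch^2\,\mathbb ER_t(h).
$$

The first component of $Z_{j,t+K}/h$ is $\frac1K\sum_se_s\sigma_{v_s}(\theta_{j,t})$. By Lemma 3, it differs from $(\sigma*\bar r_{t,K})(\theta_{j,t})$ by $O(\delta_n)$ plus a martingale average of variance $O(1/K)$. By (6), the fraction of indices outside $\mathcal J$ is $O(h^2)$. Since $K\le1/\eta=o(T)$, averaging over $t$ and using (10) bounds the required quantity by

$$
C\big(\tau/h+\mathbb ER_{\mathsf t}(h)+h^2+1/K+\delta_n^2\big). \tag{12}
$$

Finally, geometric summation and (6) give $\sum_{i\ge0}R_t(2^i\eta)\le C$. As $\eta\le\Lambda\tau$, at least $c\log(1/\tau)$ powers of two $K$ have $h\in[\tau^{1/2},\tau^{1/4}]$. One of them satisfies $\mathbb ER_{\mathsf t}(h)\le C/\log(1/\tau)$. For this $K$, every term of (12) tends to zero. ∎

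#### A.2.3 Consistency

Take $K$ and $t$ as in Lemma 5, and write $\bar r=\bar r_{t,K}$. The average in that lemma equals $\iint k_t(v,v')\bar r(v)\bar r(v')$. Hence (2) gives

$$
\mathbb E\int(\sigma*\bar r)^2\,d\bar\rho_t\to0.
$$

By (3) and $\eta\tau T\ge1/\Lambda$, both $\mathrm{KL}(\bar\rho_t)$ and $\frac1K\sum_{s=t}^{t+K-1}\|r_s\|_{H^1}$ have bounded expectation. With probability at least $1-C/M$, both are at most $M$. On this event, Lemma 2 shows that $\|\bar r\|_2\ge\varepsilon$ forces the last integral to exceed a positive number depending only on $M$ and $\varepsilon$. Thus $\|\bar r\|_2\to0$ in probability, and also in mean because $\bar r$ is bounded.

The trunk weights move by at most $C\eta K$ during the window. By (7),

$$
\mathbb E\Big\|\frac1K\sum_{s=t}^{t+K-1}\hat\mu_s-\mu\Big\|_2\le C\,\mathbb E\|\bar r\|_2+C\eta K\to0 .
$$

For $K=1$ this is the first claim of part 3. In general, the mean of these window averages differs from $\bar\mu$ by $O(K/T)=o(1)$, which gives the first claim of part 2. The error claims follow from $\mathrm{err}(f)-\mathrm{err}^*\le\int p\,|f-\mu|$. ∎

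### A.3 Proof of Theorem 2

From Section A.2 we use only Lemmas 3 and 4 and (10).

**Step 1: One Step as a Diffeomorphism.** The update of a neuron with very large $|a|$ may fail to be invertible, so we introduce a cutoff for the analysis. Fix a small constant $\gamma>0$. Choose a smooth $\chi$ with

$$
\chi(a)=a\ \text{ for }|a|\le\gamma/\eta,\qquad |\chi(a)|\le\min\{|a|,2\gamma/\eta\},\qquad|\chi'|\le1 .
$$

For $e\in[-1,1]$ and $v\in\mathbb S$, define

$$
\Psi_{e,v}(a,\theta)=\big(a+\eta e\sigma_v(\theta),\ Q_b(\theta)\big),\qquad
Q_b(\theta)=\mathrm{nm}\big(\theta+b\nabla\sigma_v(\theta)\big),\qquad b=\eta e\chi(a).
$$

This map is within $O(\gamma+\eta)$ of the identity in $C^1$. It is therefore a diffeomorphism of $\mathbb R\times\mathbb S$ for small $\gamma$ and large $n$.

Since $Q_0$ is the identity and $\partial_bQ_b|_{b=0}=\nabla\sigma_v$, the logarithmic Jacobian of $Q_b$ is $b\Delta\sigma_v+O(b^2)$. The two off-diagonal blocks of the derivative of $\Psi_{e,v}$ are $O(\eta)$, so they contribute $O(\eta^2)$. Also $|\chi(a)-a|\le2\eta a^2/\gamma$. Therefore

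$$
\log\operatorname{Jac}\Psi_{e,v}(a,\theta)=\eta e\,a\,\Delta\sigma_v(\theta)+O\big(\eta^2(1+a^2)\big). \tag{13}
$$

**Step 2: Finite Width.** For a sequence $\omega=(e_t,v_t)_{t<T}$ in $[-1,1]\times\mathbb S$, let $\rho_t^\omega$ be the image of $\rho_0$ under the first $t$ maps $\Psi_{e_s,v_s}$. Apply the same maps to the $m$ initial neurons. For each deterministic $\omega$, the resulting *cutoff neurons* are i.i.d. with law $\rho_t^\omega$, and they satisfy $|a|\le C\eta T$. Consider the bounded test functions

$$
\frac{a^2}{(\eta T)^2},\qquad \frac{a\,\Delta\sigma_v(\theta)}{\eta T},\qquad \sigma_v(\theta)\sigma_{v'}(\theta).
$$

Evaluated at a cutoff neuron, they are $e^{CT}$-Lipschitz in $(\omega,v,v')$, because each step is $C$-Lipschitz. A net of log-cardinality $O(T^2)$ thus approximates them to accuracy $1/T$. By Hoeffding's maximal inequality, the expected supremum over $(\omega,t,v,v')$ of their empirical deviations is at most

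$$
C\sqrt{T^2/m}+C/T\le C/T.
$$

Since this bound is uniform, we may substitute the sequence $\omega$ produced by SGD, although it depends on the initial neurons. Call the resulting law $\rho_t$, and let $\bar\rho_t$ be its marginal on $\mathbb S$.

A true neuron agrees with its cutoff version unless $|a_{j,t}|$ exceeds $\gamma/\eta$ at some time. Now $a_j$ starts bounded and moves by $O(\eta)$ per step. So such a neuron spends at least $c\eta^{-2}$ steps with $|a_j|\ge\gamma/(2\eta)$, and $\sum_ta_{j,t}^2\ge c\eta^{-4}$. By (6), the fraction of these neurons is at most $CT\eta^4\le C/T$. Replacing cutoff neurons by true ones therefore changes each test average by at most $C/T$.

For the third test function, this proves (2). For the second, we use the symmetry

$$
\Delta_\theta\,\sigma(\theta\cdot v)=\Delta_v\,\sigma(\theta\cdot v).
$$

Both sides equal $(1-z^2)\sigma''(z)-d\,z\,\sigma'(z)$ at $z=\theta\cdot v$. The first two test functions then give

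$$
\mathbb E\int a^2\,d\rho_t\le C,\qquad
\mathbb E\sup_v\Big|\int a\,\Delta\sigma_v(\theta)\,d\rho_t-\Delta F_t(v)\Big|\le C\eta. \tag{14}
$$

**Step 3: Entropy.** Let $\mathcal H(\rho)=-\int\rho\log\rho$. Each $\rho_t$ has a bounded, compactly supported density, so its entropy is finite. By change of variables,

$$
\mathcal H(\rho_{s+1})-\mathcal H(\rho_s)=\int\log\operatorname{Jac}\Psi_{e_s,v_s}\,d\rho_s .
$$

Applying (13) and (14), and then Lemma 3 and (9), we obtain

$$
\begin{aligned}
\mathbb E\big[\mathcal H(\rho_{s+1})-\mathcal H(\rho_s)\big]
&\ge\eta\,\mathbb E\big[e_s\Delta F_s(v_s)\big]-C\eta^2\\
&\ge c\eta\tau_s\,\mathbb E\|\nabla q_s\|_2^2-C\eta\,\mathbb E\|F_s\|_1-C\eta^2 .
\end{aligned}
$$

By (5) and (10), the negative terms have bounded sum. Hence

$$
\mathbb E\,\mathcal H(\rho_t)\ge-C+c\sum_{s<t}\eta\tau_s\,\mathbb E\|\nabla q_s\|_2^2 .
$$

On the other hand, subadditivity of entropy and the Gaussian maximum-entropy bound give

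$$
\mathcal H(\rho_t)\le-\mathrm{KL}(\bar\rho_t)+\tfrac12\log\int a^2\,d\rho_t+C. \tag{15}
$$

Taking expectations, with Jensen's inequality and (14), proves (3). ∎

### A.4 Proof of Lemma 2

By Rellich's theorem, the set of $r$ with $\|r\|_{H^1}\le M$ and $\|r\|_2\ge\varepsilon$ is compact in $L^2$. Its image $\mathcal G$ under $r\mapsto\sigma*r$ is compact in $C^\infty(\mathbb S)$. By Assumption 2, every $G\in\mathcal G$ is analytic and not identically zero.

At each point, therefore, some directional derivative of $G$ of some order $k\ge0$ is nonzero in a local chart. It stays bounded away from zero for nearby points and nearby $G$.

We use the one-dimensional sublevel estimate (see Carbery et al., 1999): if $k\ge1$ and $|f^{(k)}|\ge\lambda$ on an interval, then $\{|f|\le\delta\}$ has length at most $C_k(\delta/\lambda)^{1/k}$. For $k=0$, the sublevel set is empty for small $\delta$. Fubini's theorem and a finite cover of $\mathcal G\times\mathbb S$ give $\beta,C'>0$, depending on $M,\varepsilon$, such that

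$$
\operatorname{vol}\{|G|\le\delta\}\le C'\delta^\beta\qquad(G\in\mathcal G,\ \delta>0).
$$

Now let $\delta^2=\int G^2\,d\bar\rho$, which is positive. The set $E=\{|G|\le2\delta\}$ has $\bar\rho(E)\ge3/4$. The data-processing inequality gives

$$
\mathrm{KL}(\bar\rho)\ge\tfrac34\log\frac1{\operatorname{vol}(E)}-\log2\ge\tfrac34\log\frac1{C'(2\delta)^\beta}-\log2 .
$$

Solving for $\delta$ proves the lemma. ∎

### A.5 Proof of Theorem 3

**Common Estimates.** Put $A(s)=\int a^2d\rho_s$ and $B(s)=\int_0^s\tau$, and let $\bar\rho_s$ be the law of the directions. Equation (4) and Liouville's formula give the exact identities

$$
\dot A=2\int r_sF_s,\qquad \frac d{ds}\mathcal H(\rho_s)=\int a\,\Delta G_s\,d\rho_s=\int r_s\,\Delta F_s .
$$

By (8), $A(s)+c\int_0^s\|F_{s'}\|_1\,ds'\le A(0)+2B(s)$. Then (9) and (15) give

$$
\mathrm{KL}(\bar\rho_s)+\int_0^s\tau\|r\|_{H^1}^2\le C(1+B(s)), \tag{16}
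$$

with $C$ independent of the schedule.

The loss $\ell_\tau$ increases with $\tau$, and $\tau(s)$ is nonincreasing. Hence $\frac d{ds}\mathcal L_{\tau(s)}(F_s)\le-\int G_s^2\,d\bar\rho_s$, and

$$
\int_0^\infty\!\!\int G_s^2\,d\bar\rho_s\,ds\le C. \tag{17}
$$

The minimizer of $\mathcal L_1$ is the bounded function $f^*=\log(p_+/p_-)$. Convexity gives $\mathrm{Exc}(s)\le\int r_s(f^*-F_s/\tau(s))$. Multiplying by $\tau(s)$ and integrating, we get

$$
\int_0^s\tau\,\mathrm{Exc}\le\tfrac12A(0)+C\int_0^s\tau\|r\|_2 . \tag{18}
$$

Call a time *bad* if $\|r_s\|_{H^1}\le M$ and $\|r_s\|_2\ge\varepsilon$. Since $r_s$ is bounded, (16) yields

$$
\int_0^s\tau\|r\|_2\le\varepsilon B(s)+\frac{C(1+B(s))}{M^2}+C\int_0^s\tau\,\mathbf 1_{\rm bad}. \tag{19}
$$

**Part 1.** Here $B(s)=o(\log s)$. By Lemma 2 and (16), every sufficiently large bad time satisfies

$$
\int G_s^2\,d\bar\rho_s\ge1/s\ge\tau(s).
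$$

By (17), the last integral in (19) is bounded. Divide (18) by $B(s)\to\infty$, and then let $M\to\infty$ and $\varepsilon\to0$.

**Part 2.** Fix $B\ge1$ and consider the interval $[0,B/\tau]$. By Lemma 2, (16) and (17), its bad times have length bounded independently of $\tau$. The last term of (19) therefore vanishes as $\tau\to0$. At constant temperature, $\mathrm{Exc}$ is nonincreasing. Letting $M\to\infty$ and $\varepsilon\to0$ in (18) and (19) gives

$$
\limsup_{\tau\to0}\lim_{s\to\infty}\mathrm{Exc}(s)\le A(0)/(2B).
$$

Now let $B\to\infty$.

**Part 3.** The argument resembles the local analysis of Chizat (2022a). Take $p\equiv1$, fix $\theta_*\in\mathbb S$, and write $\sigma_*=\sigma_{\theta_*}$. The eigenvalues of degrees 0 and 1 are nonzero, so some affine function $g$ satisfies

$$
(\sigma*g)(\theta)=\theta\cdot\theta_*-1=-\tfrac12\|\theta-\theta_*\|^2 .
$$

The nonzero analytic function $g\sigma_*$ has integral zero, so it is negative somewhere. Choose $\kappa>0$ small and then $b>0$ small, so that

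$$
\mu=\psi(b\sigma_*)+\kappa g
$$

satisfies $|\mu|<1$ everywhere and $\mu\sigma_*<0$ on an open set. This defines $P$, and $\mathrm{err}(\sigma_*)>\mathrm{err}^*$.

Fix $\tau$, on which constants may now depend. Put $a_*=\tau b$ and $F_*=a_*\sigma_*$. The residual of $F_*$ is $r_*=\kappa g/2$, and

$$
G_*=\sigma*r_*=-\tfrac\kappa4\|\theta-\theta_*\|^2.
$$

Let $V_\varepsilon=\{|a-a_*|\le\varepsilon,\ \|\theta-\theta_*\|\le\varepsilon\}$. For $\rho$ supported in $V_{\varepsilon_0}$, with $\varepsilon_0$ small, put

$$
\bar a=\int a\,d\rho,\qquad I=\int\|\theta-\theta_*\|^2d\rho,\qquad \mathcal D=(\bar a-a_*)^2+I.
$$

Since $F-F_*=(\bar a-a_*)\sigma_*+O(\sqrt I)$, we have $\|F-F_*\|_\infty^2\le C\mathcal D$ and $\mathcal D\asymp\|F-F_*\|_2^2+I$. Strong convexity of $\ell_\tau$ on bounded intervals then gives

$$
\mathcal E:=\mathcal L_\tau(F)-\mathcal L_\tau(F_*)=\frac\kappa4\int a\|\theta-\theta_*\|^2d\rho+\Theta\big(\|F-F_*\|_2^2\big)\asymp\mathcal D .
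$$

Consider the vector field $\xi=(a_*-\bar a,\ \theta_*-(\theta_*\cdot\theta)\theta)$. It satisfies $\int\|\xi\|^2d\rho\le\mathcal D$, and the derivative of $F$ along it is $F_\xi=F_*-F+O(\mathcal D)$. With gradients taken in $(a,\theta)$,

$$
\begin{aligned}
\int\langle\nabla(aG),\xi\rangle\,d\rho
&=\int(r-r_*)F_\xi+\int\langle\nabla(aG_*),\xi\rangle\,d\rho\\
&\ge c\|F-F_*\|_2^2+cI-C\mathcal D^{3/2}\ \ge\ c\mathcal D .
\end{aligned}
$$

By Cauchy–Schwarz, $-\dot{\mathcal E}=\int\|\nabla(aG)\|^2d\rho\ge c\mathcal E$.

Start from the uniform density on $V_\varepsilon$. As long as the support stays in $V_{\varepsilon_0}$, it follows that $\mathcal D(s)\le C\varepsilon^2e^{-2cs}$ and $\|G_s-G_*\|_{C^1}\le C\varepsilon e^{-cs}$. Each neuron therefore satisfies

$$
\frac d{ds}\|\theta-\theta_*\|\le-c\|\theta-\theta_*\|+C\varepsilon e^{-cs},\qquad
|\dot a|\le C\|\theta-\theta_*\|^2+C\varepsilon e^{-cs}.
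$$

So the support stays in $V_{C\varepsilon}$, and for $C\varepsilon<\varepsilon_0$ these estimates hold for all time. Every direction converges to $\theta_*$, and $F_s\to F_*$ uniformly. Since $\sigma_*\ne0$ almost everywhere, $\mathrm{err}(F_s)\to\mathrm{err}(\sigma_*)>\mathrm{err}^*$. ∎
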